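# An Exponential Lower Bound and a Step-Size Threshold for Modified Q-Learning in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper bounds the learning time of the modified Q-learning algorithm of Wang and Pavel (2014). An action played with probability $\chi$ is updated with step-size $\mu(1-\chi)$, where $\mu=1$ is the original rule, and the inertia is fixed. We construct an $N$-player, two-road congestion game in which one road is strictly dominant by a constant margin and the equilibrium gives every player its maximum utility. Started from zero Q-values and uniform strategies, with any fixed $\mu$ and any exploration rate $O(1/N)$, the algorithm with high probability spends most of its first $e^{\Omega(N)}$ exploration periods away from this equilibrium. For variable $\mu$ the exponent is $Ne^{-O(1/\mu)}$. Conversely, in every two-action game with bounded utilities and a constant dominance margin, the choice $\mu=c/\log N$ with suitable exploration learns the equilibrium in $O(N\log N)$ rounds. The largest step-size that is efficient throughout this class therefore has order $1/\log N$.

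## 1. INTRODUCTION

In a finite potential game every improvement path is finite, Monderer and Shapley (1996). This property underlies the convergence of many learning rules, including Joint Strategy Fictitious Play (JSFP), Marden et al. (2009). JSFP requires a player to evaluate actions it did not take, which may be impossible in a large game.

Q-learning uses only the utility actually received. Wang and Pavel (2014) combine it with the inertia of JSFP and a perturbation modelled on Chasparis et al. (2011). They keep the step-sizes from diminishing, in order to shorten the learning time. In their scheme for reaching a Nash equilibrium, an action played with probability $\chi$ has step-size $1-\chi$, so one experiment almost overwrites its Q-value. Their convergence argument rests on the finite improvement property and gives no rate. We ask how large the step-size can be if learning is to remain efficient as the number of players grows.

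Lower bounds in potential games are known for full-information rules. Panageas et al. (2023) give an exponential bound for fictitious play. Anagnostides et al. (2026) give an exponential bound for follow-the-regularized-leader and a doubly exponential bound for many-player fictitious play. These constructions force play along a long improvement path, and the normalized utility gaps shrink as the game grows. They do not apply to games with dominant actions.

For Q-learning, even dominant actions cause difficulty. Xu and Zhao (2026) prove that the equilibrium is the unique stochastically stable outcome in a class of two-player games, and estimate long convergence times from simulations. Carissimo et al. (2025) observe cycles in congestion games, and Barfuss and Meylahn (2023) find that the fluctuations of learning promote cooperation. Closest to our question, Banchio and Mantegazza (2022) trace the persistence of dominated actions to unequal learning rates across actions. They show that, in the fluid limit, equal rates lead to the dominant action. Frequency corrections that equalize the rates go back to Leslie and Collins (2005) and Kaisers and Tuyls (2010). With two actions the rule $1-\chi$ is such a correction, since both actions are learned at expected rate $\chi(1-\chi)$.

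We show that equal rates do not suffice for efficient learning at any constant step-size. Consider the rule $\mu(1-\chi)$ with fixed inertia and exploration rate $\xi$, and call $1/\xi$ rounds an exploration period.

- For $1\le K\le Ne^{-C/\mu}$ we give a two-action game with a dominant, Pareto optimal equilibrium. From two natural initial states and for every $\xi=O(1/N)$, more than $K$ players use the dominated action in most of the first $e^K/(\mu\xi)$ rounds, with probability at least $1-e^{-K}$ (Theorem 12). Utilities are deterministic and bounded, the dominance margin is constant, and improvement paths have at most $N$ steps.
- In every two-action game with bounded utilities and such a margin, after $O(1/(\mu\xi))$ rounds each player errs with probability at most $\xi/2+Ce^{-c/\mu}$ (Theorem 13).

Together these results place the step-size threshold at order $1/\log N$. We know of no earlier proof of an exponential lower bound, or of a threshold depending on $N$, for Q-learning with equalized rates.

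Section 2 recalls the algorithm and Section 3 constructs the game. Section 4 proves the lower bound, Section 5 proves the upper bound and the threshold, and Section 6 concludes.

*Notation*

| Notation | Meaning |
|---|---|
| $a_i(t),\ g_i(t)\in\{0,1\}$ | played and greedy action of player $i$ in round $t$ |
| $x_{ij},\ \chi_{ij}$ | probability of action $j$ before and after perturbation |
| $Q_{ij}$, $\ D_i=Q_{i1}-Q_{i0}$ | Q-values and their difference |
| $\alpha,\ \mu,\ \xi$ | strategy step-size, Q step-size scale, exploration rate |
| $z(t)$ | number of players using action $0$ in round $t$ |
| $\mathcal F_t$ | history before round $t$ |

## 2. BACKGROUND

### 2.1 Games with dominant actions

There are $N$ players with actions $\{0,1\}$ and utilities $\mathcal U_i$. Action $1$ is *dominant with margin* $\delta>0$ if $\mathcal U_i(1,a_{-i})-\mathcal U_i(0,a_{-i})\ge\delta$ for all $i$ and $a_{-i}$. The unique Nash equilibrium is then $a^*=(1,\dots,1)$. A *potential* is a function of the joint action whose change under any unilateral deviation equals the change in the deviator's utility.

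### 2.2 Modified Q-learning

Let $\alpha\in(0,1)$ and $\mu,\xi\in(0,1]$. The greedy action $g_i(t)$ maximizes $Q_{ij}(t)$ over $j$. Ties are broken by any deterministic rule based on the player's own history. Given $\mathcal F_t$, the players act independently, and player $i$ chooses $j$ with probability
$$\chi_{ij}(t)=(1-\rho_i)x_{ij}(t)+\rho_i/2,\qquad \rho_i=\rho_i(x_i(t),\xi).\tag{1}$$
It then updates
$$x_{ij}(t+1)=(1-\alpha)x_{ij}(t)+\alpha\mathbf 1\{g_i(t)=j\},\qquad j=0,1,\tag{2}$$
$$Q_{ij}(t+1)=Q_{ij}(t)+\mu(1-\chi_{ij}(t))\big(\mathcal U_i(a(t))-Q_{ij}(t)\big),\qquad j=a_i(t).\tag{3}$$
The other Q-value is unchanged. For $\mu=1$ this is the scheme (6)–(10) of Wang and Pavel (2014) with the step-sizes of their Assumption 4.1.

**Assumption 2.1.** The perturbation satisfies $0\le\rho_i\le1$ and $|\rho_i(x_i,\xi)-\xi|\le\Lambda\min_jx_{ij}$.

The perturbations of Wang and Pavel (2014) are continuously differentiable and equal $\xi$ at pure strategies, so each satisfies this for some $\Lambda$. For example, $\rho_i=\xi\big((|x_i|_\infty-\zeta)_+/(1-\zeta)\big)^2$ has $\Lambda=2/(1-\zeta)$ for all $\xi$.

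Put $\eta=\xi/2$ and $A=1+\Lambda/2$. Then
$$|\chi_{ij}-\eta|\le Ax_{ij},\qquad \chi_{ij}\ge x_{ij}/2,\qquad \chi_{ij}\ge\eta/(3A).\tag{4}$$
The first two bounds follow from (1), and together they give the third.

### 2.3 Concentration

Let $t$ range over a finite interval, let $Y_t$ be $\mathcal F_{t+1}$-measurable, and let $\lambda_t$ be $\mathcal F_t$-measurable. By Markov's inequality for an exponential supermartingale, each of the following holds with probability at least $1-e^{-n}$:
$$\textstyle\sum Y_t\ge\sum\lambda_t-n,\quad\text{if }\ \mathbb E[e^{-Y_t}\mid\mathcal F_t]\le e^{-\lambda_t}\text{ for all }t;\tag{5}$$
$$\textstyle\sum Y_t\le\sum\lambda_t+n,\quad\text{if }\ \mathbb E[e^{Y_t}\mid\mathcal F_t]\le e^{\lambda_t}\text{ for all }t.\tag{6}$$
If $Y_t$ is a sum of conditionally independent indicators with total mean $m_t$, then (5) applies with $\lambda_t=m_t/2$ and (6) with $\lambda_t=2m_t$.

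We also use the Hoeffding–Azuma inequality, Hoeffding (1963): a sum of $W$ adapted indicators exceeds the sum of their conditional means by $u$ with probability at most $e^{-2u^2/W}$.

## 3. A TWO-ROAD CONGESTION GAME

**Definition 1.** For $\delta\in(0,1)$ and an integer $K\ge1$, the game $\mathcal G(N,K,\delta)$ has utilities
$$\mathcal U_i(a)=B_i(a_{-i})-\delta(1-a_i),\qquad B_i=\mathbf 1\{\text{at most $K$ other players use action }0\}.$$

We call $B_i$ the *bonus*. Action $1$ is dominant with margin $\delta$, and $-\delta z$ is a potential. At $a^*$ every player receives $1$, the largest utility in the game. When $z>K$, the average utility is at most $(K+1)/N$.

This is a congestion game in the sense of Rosenthal (1973). At load $q$, road $0$ costs $\delta-\mathbf 1\{q\le K+1\}$ and road $1$ costs $-\mathbf 1\{q\ge N-K\}$. Note that the cost of road $1$ decreases with its load.

A player using action $j$ in round $t$ receives the bonus $b_j(t)$, where
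$$b_1(t)=\mathbf 1\{z(t)\le K\},\qquad b_0(t)=\mathbf 1\{z(t)\le K+1\}.$$
Given $\mathcal F_t$, the bonus $B_i$ is independent of player $i$'s own draw.

**Assumption 3.1.** One of the following holds.

- (a) Every player starts with $x_i=(\frac12,\frac12)$ and $Q_{i0}=Q_{i1}=0$.
- (b) Every player starts with $x_{i1}=1$, $Q_{i1}=0$ and $Q_{i0}=-\delta$.

In case (b), the strategies and greedy actions start at the equilibrium. In both cases $Q_{i1}\in[0,1]$ and $Q_{i0}\in[-\delta,1-\delta]$ at all times.

The construction exploits the two sizes of step in (3). A player who stays on road $1$ has step-size about $\mu\eta$ and barely records the bonus. A player who tries road $0$ has step-size about $\mu$ and credits the bonus to that road. If the bonus is paid often, enough players move to road $0$ to cancel it for everyone.

## 4. LOWER BOUND ANALYSIS

Fix $\alpha,\delta,\varepsilon\in(0,1)$, $\Lambda\ge0$ and $\Gamma\ge1$, and assume $\xi\le\Gamma/N$. All constants in this section, including those in $O(\cdot)$, depend only on these five numbers. The letter $c$ denotes a positive constant that may change between statements. Set
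$$p=\frac{\min\{\varepsilon,\delta,1-\delta\}}8,\quad \sigma=\frac p8,\quad \gamma=\frac{\alpha(1-\alpha)p}{16},\quad \tau=\frac{\alpha(1-\alpha)p^3}{2048},\quad \kappa=\frac{\alpha p\tau}{32A},$$
and fix an integer $L\ge2$ with $(1-\alpha)^{L-1}\le\kappa$. Note that $8\tau\le\gamma\le p/64$.

Divide time into *windows* of $W=\lfloor\tau/\eta\rfloor$ rounds, whose starting times we call *grid times*. An *epoch* consists of $H=\lfloor p/(32\mu\tau)\rfloor$ windows.

We use a tolerance $n\ge K+2$, chosen in the proof of Theorem 12, and assume
$$N\ge ne^{C_*/\mu}.\tag{7}$$
The constant $C_*$ is chosen sufficiently large after all the others, none of which depends on $C_*$ or $n$. In particular we may assume
$$\eta\le p\tau/32,\qquad \tau/2\le\eta W\le\tau,\qquad W\ge\tau N/\Gamma\ge L.$$

A set of players is *large* if it has at least $Ne^{-O(1/\mu)}$ members. By (7), its size exceeds any required constant multiple of $n$. A fraction $c^{O(1/\mu)}$ of a large set is large. The constants $c$ below do not depend on the sizes of the sets involved.

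A statement holds *with high probability* (w.h.p.) if its failure probability, given the history at the start of the rounds concerned, is at most $e^{O(1/\mu)-n}$. We may thus combine $O(1/\mu)$ such statements.

### 4.1 Behaviour within a window

The bonus sequence is produced by the players themselves. We first show that, whatever this sequence turns out to be, a constant fraction of a given group of players follows a prescribed pattern.

**Definition 2.** Player $i$ *leans to* $j$ if $x_{i,1-j}\le\kappa$. It is *settled on* $j$ if, in addition, its lead $Q_{ij}-Q_{i,1-j}$ is at least $\gamma\mu$. It is *firmly settled* if the lead is at least $2\gamma\mu$.

A player leaning to $j$ has $\chi_{i,1-j}\le\eta+A\kappa\le\sigma/4$. Its step-size for action $1-j$ is therefore at least $\mu/2$.

Suppose it leans to $j$ at time $s$ and has $g_i=j$ in rounds $s,\dots,s'-1$, where $s'<s+2W$. Then $x_{i,1-j}(t)\le\kappa(1-\alpha)^{t-s}$ for $s\le t\le s'$, and (4) gives
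$$\sum_{t=s}^{s'}|\chi_{i,1-j}(t)-\eta|\le\frac{p\tau}{32},\qquad \sum_{t=s}^{s'}\chi_{i,1-j}(t)\le4\tau.\tag{8}$$
Hence $Q_{ij}$ moves by at most $4\tau\mu\le\gamma\mu/2$ in total during rounds $s,\dots,s'$.

**Proposition 3.** Fix $j$ and a span of at most $2W$ rounds. Suppose some players are enrolled during the span, each at most once, at stopping times when they lean to $j$. Follow each until the span ends, or through the first round in which $a_i\ne j$ or $g_i\ne j$. W.h.p., if $m$ players are enrolled, at most $m/8+n$ of them play $1-j$ while followed. Any other player that was firmly settled on $j$ when enrolled is settled on $j$ at the end of the span.

*Proof.* By (8), the conditional probabilities of these deviations sum to at most $4\tau m$. Apply (6). A settled player that keeps playing $j$ loses at most $\gamma\mu/2$ of its lead, so its greedy action remains $j$. □

**Proposition 4.** Fix a window $I$ and $j,b\in\{0,1\}$. For $t\in I$, let $S_t$ be an $\mathcal F_t$-measurable set of players leaning to $j$. Call round $t$ a *success* if some $i\in S_t$ plays $1-j$ and has $B_i=b$. W.h.p., if $b_j(t)=b$ in at least $\sigma W$ rounds of $I$, there are at least $c\min_t|S_t|-n$ successes.

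*Proof.* Condition on $\mathcal F_t$, and let $\pi_t$ be the probability that $b_j(t)=b$. For $i\in S_t$ we have $B_i=b_j(t)$ unless $i$ plays $1-j$. Thus $B_i=b$ has probability at least $\pi_t-\sigma/4$.

Represent the draws by independent uniform variables $\omega_i$, with $a_i=1-j$ if $\omega_i\le\chi_{i,1-j}$. Put $\eta'=\sigma\eta/(3A\Gamma)$, so that $\eta'\le\chi_{i,1-j}$ and $N\eta'\le\sigma/6$. Bonferroni's inequality for the events $\{\omega_i\le\eta',\,B_i=b\}$ bounds the probability of success below by
$$|S_t|\eta'(\pi_t-\sigma/4)-\tfrac12|S_t|^2\eta'^2\ \ge\ |S_t|\eta'(\pi_t-\sigma/2).$$

Except with probability $e^{-\sigma^2W/8}\le e^{-n}$, we have $\sum\pi_t\ge\#\{t:b_j(t)=b\}-\sigma W/4$. Under the stated condition this gives $\sum(\pi_t-\sigma/2)_+\ge\sigma W/4$. Now (5) proves the claim with $c=\sigma^2\tau/(48A\Gamma)$. □

Consider a player leaning to $j$ at the start of a window. It *turns* in the first round of the window with $g_i\ne j$. Its *run* consists of the rounds up to and including that one, or the whole window if it does not turn. The run is *plain* if the player uses $j$ throughout. It is a *$b$-trial* if the player uses $1-j$ exactly once and has $B_i=b$ in that round.

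**Proposition 5.** Let a large set $S$ lean to $j$ at the start of a window. W.h.p. the following hold.

- (a) At least $3|S|/4$ members have plain runs.
- (b) If $b_j(t)=b$ in at least $\sigma W$ rounds, then either $c|S|$ members turn with plain runs, or $c|S|$ members have $b$-trials.

Moreover, a player that starts settled on $j$ does not turn during a plain run or a $0$-trial.

*Proof.* Part (a) follows from Proposition 3.

For (b), let $S_t$ consist of the members whose run includes $t$ and who played only $j$ in the earlier rounds of the window. If fewer than $|S|/4$ members turn with plain runs, then (a) gives $|S_t|\ge|S|/2$ throughout. Different successes in Proposition 4 involve different players. Hence a constant fraction of $S$ have $B_i=b$ at their first deviation. Enrol these players in the next round if their runs continue. By Proposition 3, at least half of them do not deviate again during their runs.

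Finally, a $0$-trial cannot increase $Q_{i,1-j}$. In both kinds of run, a settled player's lead therefore stays at least $\gamma\mu/2$ by (8). □

### 4.2 Suppression of the bonus

Call a player *torn* if
$$x_{i0}\ge\alpha,\qquad x_{i1}\ge(1-\alpha)/2,\qquad D_i\le4\tau\mu,\qquad 3p/8\le Q_{i1}\le3p.$$

**Proposition 6.** Let $t_0$ be a grid time. W.h.p., if the players that are torn at some time in $(t_0,t_0+W]$ form a large set, then at time $t_0+2W$ a large set is settled on $0$ with $Q_{i0}\ge p/4$.

*Proof.* Let $s_i$ be the first such time for player $i$. In rounds $s_i,\dots,s_i+L-1$, both of its actions have probability at least $q=\alpha(1-\alpha)^L/4$. Say that $i$ *matches* in a round if $(a_i,B_i)$ is $(0,1)$ or $(1,0)$.

Let $R$ be an $\mathcal F_t$-measurable set of players whose action probabilities are all at least $q$, and let $Y$ count its matches in round $t$. If $z(t)\le K+1$, all members playing $0$ match. Otherwise all members playing $1$ match. So $Y$ is at least the smaller of these two counts, and
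$$\mathbb E[e^{-Y}\mid\mathcal F_t]\le2e^{-q|R|/2}.$$
Any given member matches with probability at least $q$, since $B_i$ is independent of $a_i$. For nonempty $R$ the expectation is therefore also at most $e^{-q/2}$. Using the first bound when $q|R|\ge4$ and the second otherwise gives
$$\mathbb E[e^{-Y}\mid\mathcal F_t]\le e^{-q^2|R|/8}.$$

Let $m_\ell$ count the players that match in all of their first $\ell$ rounds from $s_i$. In round $t$, take $R$ to be the players with $s_i+\ell-1=t$ that have matched in every round since $s_i$. Then (5) gives $m_\ell\ge(q^2/8)m_{\ell-1}-n$ w.h.p. Hence a large set matches in all $L$ rounds.

Consider a player in this set. If its first match uses action $1$, then $Q_{i1}$ falls by at least $\mu(\alpha/2)(3p/8)\ge3\gamma\mu$. If it uses action $0$, the step-size is $h\ge\mu(1-\alpha)/4$, and the new value of $D_i$ is
$$(1-h)D_i-h(1-\delta-Q_{i1})\le4\tau\mu-5ph.$$
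In both cases $D_i(s_i+1)\le-2\gamma\mu$. A match never lowers $Q_{i0}$ or raises $Q_{i1}$. At time $s_i+L$ the player is therefore firmly settled on $0$, with $Q_{i0}\ge3p/8-4\tau$. Enrol it then. Proposition 3 and (8) complete the proof, since $3p/8-8\tau\ge p/4$. □

**Proposition 7.** Suppose that at a grid time a large set is settled on $0$ with $Q_{i0}\ge p/4$. Then w.h.p. $z(t)\ge K+2$ throughout the next $H$ windows.

*Proof.* We maintain a large set settled on $0$. In each window, Proposition 5(a) gives at least $K+2$ members that play $0$ throughout. Thus $b_0=0$ throughout, and by Proposition 5(b) a fraction $c$ of the set have $0$-trials and do not turn. Retain these members.

Their values $Q_{i0}$ fall by at most $4\tau\mu$ per window, and so stay at least $p/4-4\tau\mu H\ge p/8$. If $Q_{i1}\ge p/16$ at the start of the window, the trial lowers it by at least $\mu p/32\ge4\tau\mu$, and the lead does not decrease over the window. Otherwise the final lead is at least $p/16\ge\gamma\mu$. The retained players are thus still settled on $0$. Since $H=O(1/\mu)$, the set stays large. □

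**Proposition 8.** Suppose that at the start of an epoch a large set leans to $1$ with $p/2\le Q_{i1}\le5p/2$. Then w.h.p. $b_1(t)=1$ in at most a fraction $p/4$ of the rounds of the epoch.

*Proof.* Call a window *rich* if $b_1=1$ in at least $\sigma W$ of its rounds. In each window, Proposition 5 selects a fraction $c$ of the current set:

- in a window that is not rich, players with plain runs;
- in a rich window, either players that turn with plain runs or players with $1$-trials.

If at least half of the selected players turn, stop. Otherwise continue with the selected players that did not turn, all of whom still lean to $1$. The sets remain large. By (8), $Q_{i1}$ moves by at most $4\tau\mu H\le p/8$ along these runs, so it stays in $[3p/8,3p]$.

Suppose the procedure stops. A selected player that turns in round $s$ has $D_i(s)\le0$ and $x_{i0}(s)\le\kappa$. In that round it either plays $1$, or plays $0$ and receives the bonus. It is therefore torn at time $s+1$. By Propositions 6 and 7, $b_1=0$ for the rest of the epoch after the stopping window and its successor.

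In each rich window that the procedure passes without stopping, the retained players have $1$-trials. Each trial multiplies $1-\delta-Q_{i0}\in[0,1]$ by at most $1-\mu/2$, and the other windows leave $Q_{i0}$ unchanged. Suppose $m+1$ rich windows are passed. At the start of the last one, a retained player has $Q_{i0}\le Q_{i1}\le3p$. Hence $(1-\mu/2)^m\ge1-\delta-3p\ge p$.

Whether or not the procedure stops, the number of rich windows in the epoch is thus at most
$$3+\frac2\mu\ln\frac1p\ \le\ \frac4{\mu p}\ \le\ \frac{pH}8,$$
where we used $H\ge p/(64\mu\tau)$ and $\tau\le p^3/2048$. The fraction of rounds with $b_1=1$ is at most $p/8+\sigma=p/4$. □

### 4.3 Renewal of the population

To use Proposition 8 repeatedly, we must recover its hypothesis from whatever state earlier epochs have produced.

**Proposition 9.** There is an integer $J'=O(1/\mu)$ with the following property. Let $I$ be a window starting at $t_0$. W.h.p., if $b_1=0$ in at least $\sigma W$ rounds of $I$, then a large set is settled on $1$ at some grid time in $[t_0,t_0+J'W]$.

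*Proof.* It suffices to show that each member of a large set is firmly settled on $1$ at some time within $O(1/\mu)$ windows. A large subset is then firmly settled within one common window. Apply Proposition 3 in each window, enrolling a player when it is first firmly settled on $1$.

If a player uses action $0$ with step-size $h$ and receives no bonus, then
$$D_i(t+1)=(1-h)D_i(t)+h(Q_{i1}(t)+\delta).\tag{9}$$
This does not decrease $D_i$, and it gives $D_i(t+1)\ge h\delta$ when $D_i(t)\ge0$.

*Case 1: at every time in $[t_0,t_0+W]$, at least $3N/4$ players lean to $1$.* Let $S_t$ consist of the players that lean to $1$ at both $t$ and $t+1$ and have not been firmly settled on $1$ during $[t_0,t]$. This set is $\mathcal F_t$-measurable by (2). Its members have $g_i(t)=1$, because $\kappa<\alpha$. By (9), a member that plays $0$ without the bonus is firmly settled on $1$ at time $t+1$.

Either $N/4$ players are firmly settled on $1$ at some time in the window, or $|S_t|\ge N/4$ throughout. In the latter case, Proposition 4 with $(j,b)=(1,0)$ gives $cN$ such players.

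*Case 2: at a first time $s\in[t_0,t_0+W]$, more than $N/4$ players have $x_{i0}>\kappa$.* For each of them, consider the hypothetical trajectory on which it plays $0$ and receives no bonus from time $s$ on. This trajectory is determined by $\mathcal F_s$. Let $s_i\ge s$ be its first time with $g_i=1$.

Before $s_i$ we have $Q_{i0}+\delta\ge\delta$. This quantity starts at most at $1$, and each round multiplies it by $1-\mu\chi_{i1}$. Therefore
$$\sum_{s\le t<s_i}\chi_{i1}(t)\le1+\mu^{-1}\ln(1/\delta).\tag{10}$$
By (4), $s_i-s=O(W/\mu)$. By (9), the greedy action stays $1$ from $s_i$ on. In round $s_i+1$ the step-size is at least $\mu\alpha/2$, so afterwards $D_i\ge\mu\alpha\delta/2\ge2\gamma\mu$. The trajectory is thus firmly settled on $1$ at time $f_i=s_i+L$.

Generate the actual play from independent uniform variables, with $a_i(t)=0$ if $\omega_i(t)\le\chi_{i0}(t)$. Call $i$ *lucky* if $\omega_i(t)$ is at most the hypothetical $\chi_{i0}(t)$ for all $s\le t<f_i$. These events are independent given $\mathcal F_s$.

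Before $s_i$ the trajectory has $\chi_{i0}\ge\kappa/2$, so $\chi_{i0}\ge e^{-\chi_{i1}/\chi_{i0}}\ge e^{-2\chi_{i1}/\kappa}$. In its last $L$ rounds it has $\chi_{i0}\ge\kappa(1-\alpha)^L/2$. By (10), each player is lucky with probability at least $e^{-O(1/\mu)}$. W.h.p. the lucky players form a large set.

Let $f$ be the $(K+2)$-th largest of their times $f_i$. We claim that each lucky player follows its trajectory up to time $\min\{f,f_i\}$. Indeed, if this holds up to a time $t<f$, then at least $K+2$ lucky players use action $0$ in round $t$. Nobody receives the bonus, so the claim holds at $t+1$. Thus all but at most $K+1$ lucky players are firmly settled on $1$ at their times $f_i$. □

Define the discounted bonus frequency by
$$r(0)=0,\qquad r(t+1)=r(t)+\mu\eta\,(b_1(t)-r(t)),\tag{11}$$
and put $E_i=|Q_{i1}-r|$. If $r\le2p$ on $[s,s+T]$, summing (11) gives
$$\sum_{t=s}^{s+T-1}b_1(t)\le2pT+\frac{2p}{\mu\eta}.\tag{12}$$

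**Proposition 10.** Let a large set $S$ be settled on $1$ at a grid time $t_0$. W.h.p., at least $c|S|$ members are settled on $1$ at time $t_0+W$ and satisfy
$$E_i(t_0+W)\le(1-\mu\tau/4)E_i(t_0)+\mu\tau p/16.\tag{13}$$

*Proof.* If $b_1=0$ in at least $\sigma W$ rounds, retain the players with $0$-trials. Otherwise retain those with plain runs. By Proposition 5 there are at least $c|S|$ of them, and none turns. We check their final leads.

For a $0$-trial, if $Q_{i0}(t_0)\ge-\delta/2$, the trial lowers $Q_{i0}$ by at least $\mu\delta/4\ge4\tau\mu$. The lead then does not decrease over the window. If $Q_{i0}(t_0)<-\delta/2$, the final lead is at least $\delta/2$.

For a plain run, if $Q_{i1}\ge1-\delta/2$ at some time in the window, the final lead is at least $\delta/2-4\tau\mu\ge\gamma\mu$. Otherwise, by (8), the lead changes by
$$\mu\sum_t\chi_{i0}(b_1-Q_{i1})\ \ge\ \mu\eta W(\delta/2-\sigma)-\mu p\tau/32\ \ge\ 0.$$

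It remains to prove (13). In a round where the player uses action $1$,
$$(Q_{i1}-r)(t+1)=(1-\mu\eta)(Q_{i1}-r)(t)+\mu(\chi_{i0}-\eta)(b_1-Q_{i1}).\tag{14}$$
In the trial round, (14) holds with $\chi_{i0}$ replaced by $0$. By (8), the absolute values of the last terms sum to at most $\mu(p\tau/32+\eta)\le\mu\tau p/16$. Finally, $(1-\mu\eta)^W\le e^{-\mu\tau/2}\le1-\mu\tau/4$. □

**Proposition 11.** Let $t>0$ be a grid time. W.h.p., if $r\le2p$ on $[0,t]$, then at time $t$ a large set leans to $1$ with $E_i\le p/2$.

*Proof.* Let $J=\lceil(4/(\mu\tau))\ln(4/p)\rceil$, so that $(1-\mu\tau/4)^J\le p/4$ and $\mu\eta JW\ge1$.

First suppose $t\ge(2J+J')W$, and consider the $J$ windows beginning at $t-(2J+J')W$. By (12), $b_1=1$ in at most a fraction $4p\le1/2$ of their rounds. One of them therefore meets the condition of Proposition 9. This gives a large set settled on $1$ at a grid time between $J$ and $2J+J'$ windows before $t$.

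Iterating Proposition 10 leaves a large set with $E_i(t)\le(1-\mu\tau/4)^J+p/4\le p/2$. There are only $O(1/\mu)$ possible windows and starting times, so a union bound covers their random choice.

Now suppose $t<(2J+J')W$. It suffices to find a large set settled on $1$ with $E_i\le p/4$ at time $0$ or $W$, and then iterate Proposition 10. Under Assumption 3.1(b), all players qualify at time $0$.

Under Assumption 3.1(a), every player has $\chi_{i0}\ge(1-\alpha)^L/4$ in the first $L$ rounds. W.h.p. $z\ge K+2$ in all these rounds, so $Q_{i1}(L)=r(L)=0$. Also w.h.p., at least $N/4-n$ players use action $0$ in round $0$. By (9) they have $D_i\ge\mu\delta/2$ at times $1,\dots,L$, so they are firmly settled on $1$ at time $L$. By Proposition 3, at least $N/8$ of them play $1$ for the rest of the window and are settled at time $W$. By (8) and (14), these players have $E_i(W)\le p/4$. □

### 4.4 Exponential learning time

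**Theorem 12.** Fix $\alpha,\delta,\varepsilon\in(0,1)$, $\Lambda\ge0$ and $\Gamma\ge1$. There is a constant $C$ such that the following holds whenever
$$0<\mu\le1,\qquad 1\le K\le Ne^{-C/\mu},\qquad 0<\xi\le\Gamma/N.$$
Run (1)–(3) on $\mathcal G(N,K,\delta)$ under Assumptions 2.1 and 3.1. With probability at least $1-e^{-K}$, every interval of at least $1/(\mu\xi)$ rounds contained in $[0,\,e^K/(\mu\xi)]$ has $z(t)\le K$ in at most a fraction $\varepsilon$ of its rounds.

*Proof.* Since $\mu\xi HW\ge\mu\tau H\ge p/64$, the horizon is covered by $O(e^K)$ epochs. Propositions 8 and 11 hold for all of them except with probability $e^{K+C_1/\mu-n}$, for a constant $C_1$. Choose $n=\lceil2K+C_1/\mu\rceil+2$, which makes this at most $e^{-K}$. For $C$ large enough, $N\ge Ke^{C/\mu}$ implies (7).

Within an epoch, $r$ moves by at most $\mu\eta HW\le p/32$. We show by induction that $r\le33p/32$ at the start of every epoch, and hence that $r\le2p$ throughout. If an epoch starts with $r\le p$, the inductive step is immediate.

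Otherwise the epoch starts at a positive time with $p<r\le33p/32$. Proposition 11 gives a large set leaning to $1$ with $p/2\le Q_{i1}\le5p/2$. By Proposition 8, the average of $b_1$ over the epoch is at most $p/4$, while $r>31p/32$ throughout the epoch. Summing (11) shows that $r$ ends the epoch lower than it began. This completes the induction.

For $T\ge1/(\mu\xi)$, the right side of (12) is at most $6pT\le\varepsilon T$. □

For the original rule $\mu=1$, Theorem 12 allows $K$ proportional to $N$. The average utility over each such interval is then at most $\varepsilon+(K+1)/N$ for exponentially long, although it equals $1$ at the equilibrium. The greedy profile, which Wang and Pavel (2014) call the estimated equilibrium, is wrong as well.

**Corollary 4.1.** Over any fixed interval as in Theorem 12, the expected average number of players with $g_i=0$ is at least $(1-\varepsilon)K/(2A)-2\Gamma/\alpha$.

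*Proof.* The expected average of $z$ is at least $(1-\varepsilon)K/2$. By (4), $\mathbb Ez(t)\le\Gamma/2+A\sum_i\mathbb Ex_{i0}(t)$. By (2), $\sum_tx_{i0}(t)\le\sum_t\mathbf 1\{g_i(t)=0\}+1/\alpha$. Combine these bounds, noting that the interval has at least $N/\Gamma$ rounds. □

**Remark 4.1.** Assumption 4.3 of Wang and Pavel (2014) excludes simultaneous deviations once all strategies are nearly pure. We do not impose it. They propose to meet it either by taking $\xi$ small and $\zeta$ close to $1$, or by perturbing one player at a time. Theorem 12 allows any fixed $\zeta$ and arbitrarily small $\xi$. Moreover, if $\rho_i\le\xi$, the probability that two players are ever perturbed in the same round before the horizon is at most $N^2e^K\xi/\mu$. Suppressing simultaneous perturbations therefore changes the failure probability by an amount that vanishes as $\xi\to0$.

**Remark 4.2.** The theorem cannot be extended to $\delta>1$. In that case, under Assumption 3.1(b), $Q_{i0}\le1-\delta<0\le Q_{i1}$ at all times, and the greedy profile never leaves $a^*$.

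## 5. THE STEP-SIZE THRESHOLD

We now show that the fraction $e^{-C/\mu}$ in Theorem 12 is optimal up to the constants. The proof is an exponential drift argument in the style of Hajek (1982). The result is a finite-step counterpart, for this rule, of the fluid-limit theorem of Banchio and Mantegazza (2022).

**Theorem 13.** Consider any two-action game in which action $1$ is dominant with margin $\delta\in(0,1)$. Suppose that utilities and initial Q-values lie in $[-1,1]$ and that Assumption 2.1 holds. There are $c',C'>0$, depending only on $\alpha,\delta,\Lambda$, such that for all $\mu,\xi\in(0,1]$, all initial strategies, all $i$ and all $t\ge C'/(\mu\xi)$,
$$\mathbb P(a_i(t)=0)\le\xi/2+C'e^{-c'/\mu}.$$

*Proof.* Drop the index $i$ and put $m=\chi_0\chi_1$, which is at least $\eta/(6A)$ by (4). Condition on the history and on the other players' current actions, and let $u_j$ be the utility of action $j$.

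The increment of $D$ is $\mu\chi_0(u_1-Q_1)$ with probability $\chi_1$, and $-\mu\chi_1(u_0-Q_0)$ with probability $\chi_0$. Its mean is $\mu m(u_1-u_0-D)\ge\mu m(\delta-D)$. Its second moment is at most $4\mu^2m$, and its absolute value is at most $2\mu$.

Put $\theta=\delta/(16\mu)$, $V=e^{-\theta D}$ and $v=e^{-\theta\delta/2}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb E[V(u+1)\mid\mathcal F_u]\le V(u)\Big(1-\frac{\delta m(u)}{16}\Big(\frac{3\delta}4-D(u)\Big)\Big).\tag{15}$$

While $D\le\delta/2$, we have $V\ge v$, and the factor in (15) is at most $1-\delta^2\eta/(384A)$. Also $V\le e^{2\theta}$ always. Let $T=\lceil72A/(\delta\mu\eta)\rceil$ and $t\ge2T$. Let $s$ be the first time from $t-2T$ on with $D>\delta/2$. Then
$$\mathbb P(s>t-T)\le v^{-1}e^{2\theta}e^{-\delta^2\eta T/(384A)}\le v^{-1}e^{-\theta}\le v.$$

Suppose $s\le t-T$, and let $s'$ be the first later time with $D\le0$. By (15), the expected increment of $V$ is at most $0$ when $D\le\delta/2$, and at most $vm$ otherwise. For $s\le u<s'$ the greedy action is $1$, so $m(u)\le\eta+A(1-\alpha)^{u-s}$. Since $V(s)\le v$ and $V(s')\ge1$, optional stopping gives
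$$\mathbb P(s'\le t\mid\mathcal F_s)\le v(1+2\eta T+A/\alpha).$$

Outside these two failure events, the greedy action is $1$ throughout $[t-T,t]$, so $\chi_0(t)\le\eta+A(1-\alpha)^T$. The claim follows from $T\ge1/\mu$, $\eta T=O(1/\mu)$ and $v=e^{-\delta^2/(32\mu)}$. □

**Corollary 5.1.** Fix $\alpha,\delta,\varepsilon\in(0,1)$ and $\Lambda$, and let Assumption 2.1 hold. There are constants $c,C>0$ such that the following hold for all large $N$.

- (a) Let $\mu\le c/\ln N$ and $\xi=\varepsilon/N$. In the setting of Theorem 13, $\mathbb P(a(t)=a^*)\ge1-\varepsilon$ for all $t\ge CN/\mu$.
- (b) Let $2C/\ln N\le\mu\le1$ and $K=\lfloor Ne^{-C/\mu}\rfloor$, so that $K\ge\lfloor\sqrt N\rfloor$. Consider $\mathcal G(N,K,\delta)$ under Assumption 3.1, with any $\xi\in(0,1]$. In every interval of at least $1/(\mu\xi)$ rounds within $[0,e^K/(\mu\xi)]$, the expected fraction of rounds with $a(t)=a^*$ is at most $\varepsilon$.

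*Proof.* For (a), take $c=c'/2$ and sum the bound of Theorem 13 over the players. The sum is at most $\varepsilon/2+C'/N$.

For (b), put $\Gamma=\max\{1,6A\ln(1/\varepsilon)\}$. If $\xi\le\Gamma/N$, apply Theorem 12 with $\varepsilon/2$, noting that $e^{-K}\le\varepsilon/2$. If $\xi>\Gamma/N$, then (4) gives $\mathbb P(a(t)=a^*)\le(1-\xi/(6A))^N\le\varepsilon$ in every round. □

## 6. CONCLUSIONS

For modified Q-learning with fixed inertia and step-sizes $\mu(1-\chi)$, short improvement paths do not imply fast learning. Every constant $\mu$, including the original $\mu=1$, can require time exponential in the number of players, even when the equilibrium is dominant and best for everyone. In two-action games with bounded utilities and a fixed dominance margin, $\mu=c/\log N$ achieves $O(N\log N)$ rounds. A sufficiently larger constant multiple of $1/\log N$ can require $\exp(\Omega(\sqrt N))$ rounds at every exploration rate.

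The lower bound concerns a finite horizon and makes no claim about the limit $t\to\infty$. It remains open to find the exact constant in the threshold, and to decide whether such a lower bound holds when all road costs increase with load.
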